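# The stability radius of multicriteria combinatorial minimin problems: an exact formula and approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A combinatorial problem with $n$ minimin criteria is stable if small perturbations of its data create no new Pareto optima. The known criterion of stability is strengthened to an exact formula for the stability radius in any monotone norm. For fixed $n\ge2$, and feasible sets over which linear functions can be minimized in polynomial time, the radius is approximated in polynomial time within the factor $n$ for polyhedral monotone norms, $(n/2)^{1/p}+\varepsilon$ for weighted $l_p$ norms, and $1+\varepsilon$ for ordinary $l_p$ norms. Unless P = NP, the first factor is optimal, the second is optimal up to $\varepsilon$ under the Unique Games Conjecture, and the third has no fully polynomial version for $n\ge3$, $1<p<\infty$. When $n$ is part of the input and the feasible solutions are the transversals of a partition, deciding stability is $\Pi_2^p$-complete, even if the data contain a single tie.

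**Keywords:** combinatorial optimization, Pareto set, minimin criteria, stability radius, hypergraph cover, approximation threshold.

## 1. Introduction

The coefficients of an optimization model are seldom known exactly. It therefore matters whether a solution rejected for the nominal data could be optimal for the true data. In discrete multicriteria optimization this question has been studied both qualitatively and quantitatively.

Qualitative results describe the problems that withstand all sufficiently small errors. For minimin criteria, Emelichev and Kuzmin (2008) characterized the problems in which such errors produce no new Pareto optima. This property is called $S_1$-stability by Emelichev, Karelkina and Kuzmin (2012), who give its criterion as their Theorem 1 and treat four further stability types. Kuzmin, Nikulin and Mäkelä (2017) obtained stability conditions for broad classes of regular criteria. Emelichev et al. (2012) point out that their conditions may be hard to verify, and ask for results on special classes of problems.

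Quantitative results measure the admissible error by a stability radius (see, e.g., Sotskov et al., 1995; Chakravarti and Wagelmans, 1998; Emelichev and Podkopaev, 2010). Roland et al. (2012, 2013) approach the radius of one efficient solution, and the adjustment that makes a given solution efficient, by inverse optimization. Stability with criteria of minimin type was also studied by Emelichev and Stepanishina (2002), Emelichev et al. (2004) and Libura and Nikulin (2004). We know of no earlier exact formula for the $S_1$-stability radius of the Pareto set of the minimin problem, or of results on its approximability.

In this paper we find that radius for every monotone norm (Theorem 1). The criterion of Emelichev et al. (2012) is the statement that it is positive. The formula is a covering problem on an $n$-partite hypergraph. It yields bounds with best possible constants (Theorem 3) and, for a fixed number of criteria, polynomial algorithms that need only linear optimization over the feasible set (Theorem 4). Theorem 5 gives matching hardness results, one of them under the Unique Games Conjecture. Theorem 6 settles the complexity of the criterion itself for an unbounded number of criteria and feasible sets given by a partition.

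Several ideas are borrowed. Lowering one selected entry in each row is the device of the necessity proof in Emelichev et al. (2012). The constant $n/2$ for hypergraph covers is due to Lovász (1975), and its sharpness to Aharoni et al. (1996). Our inapproximability proofs start from theorems of Guruswami and Saket (2010), Sachdeva and Saket (2011) and Guruswami and Lee (2018).

## 2. Basic definitions and notations

Let $N_m=\{1,\dots,m\}$, let $T$ be a family of at least two nonempty subsets of $N_m$, called trajectories, and let $A=[a_{ij}]\in\mathbf R^{n\times m}$. The vector criterion $f(t,A)$ has components
$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad i\in N_n.$$
A vector $x$ *dominates* $y$ if $x\le y$ and $x\ne y$. Trajectories are compared through their vectors $f(t,A)$. The undominated (efficient) trajectories form the Pareto set $P^n(A)$, and $Z^n(A)$ is the problem of finding it. Its *stability radius* is
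$$\rho=\inf\{\|A'\|:\ P^n(A+A')\not\subseteq P^n(A)\}.$$
The problem is *$S_1$-stable* if $\rho>0$; this does not depend on the norm. An infimum or minimum over the empty set is $+\infty$.

All norms below are *monotone*: $\|B\|\le\|D\|$ whenever $|b_{ij}|\le|d_{ij}|$ for all $i,j$. We single out three classes:

- *polyhedral* norms $\|D\|=\max_k\sum_{i,j}c^k_{ij}|d_{ij}|$, given by a list of nonnegative matrices $[c^k_{ij}]$ whose sum is positive in every entry;
- *weighted $l_p$* norms, in which $\|D\|$ is the $l_p$ norm of the array $(c_{ij}d_{ij})$, with all $c_{ij}>0$;
- *ordinary $l_p$* norms, for which all $c_{ij}=1$.

A *selection* from $t$ is a vector $v=(v_1,\dots,v_n)$ with all $v_i\in t$. Let $V(t)$ be the set of these vectors, and put
$$V=\bigcup_{t\in T}V(t),\qquad V^0=\bigcup_{t\in T\setminus P^n(A)}V(t),\qquad A[v]=(a_{1v_1},\dots,a_{nv_n}).$$
For $v,w\in V$ define
$$g_{ij}=g_{ij}(v)=a_{iv_i}-a_{ij},\qquad G(v)=\{(i,j):g_{ij}>0\},\qquad E(v,w)=\{(i,w_i):w_i\ne v_i\}.$$
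We call $g_{ij}$ a *gap*. The hypergraph $H(v)$ has vertex set $G(v)$. Its edges are the nonempty sets $E(v,w)$, $w\in V$, that are contained in $G(v)$. Thus an edge records a feasible change of $v$ in which every changed component strictly improves. It has at most one position in each row. We write $e\in H(v)$ for edges, and $H(v)=\emptyset$ if there are none.

A *cover* of a hypergraph is a set of vertices meeting every edge. A *fractional cover* is a nonnegative function on the vertices whose sum over each edge is at least 1.

**Property 1.** *For any matrix $B$, we have $t\notin P^n(B)$ if and only if $B[w]$ dominates $f(t,B)$ for some $w\in V$.*

Indeed, $f(t',B)\le B[w]$ for all $w\in V(t')$, with equality for at least one $w$.

**Property 2.** *If $v\in V(t)$ and $H(v)=\emptyset$, then $A[v]=f(t,A)$.*

Otherwise, replacing one $v_i$ by a better element of $t$ would give an edge.

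**Property 3** (Lovász, 1975). *Let the vertices of a hypergraph have nonnegative weights and be divided into $n\ge2$ classes, each edge being nonempty and meeting each class at most once. Then the least weights $\tau$ of a cover and $\tau^*$ of a fractional cover satisfy $\tau^*\le\tau\le\frac n2\tau^*$.*

*Proof.* We recall the known threshold argument, since the weighted form is needed. Let $\xi$ be uniform on $[0,1)$ and let $\xi'$ be the fractional part of $\xi+\frac12$. The pair $(\xi,1-\xi)$ and the triple $(\xi,\xi',\frac32-\xi-\xi')$ have uniform components on $[0,1]$ and constant sums. Combining pairs with at most one triple and scaling, we obtain $\theta_1,\dots,\theta_n$, each uniform on $[0,2/n]$, with sum 1.

Given a fractional cover $x$, take a vertex $u$ of class $i$ when $x_u\ge\theta_i$. An edge with no vertex taken would have sum less than 1, so the result is a cover. Each $u$ is taken with probability at most $nx_u/2$. This proves the upper bound, and the lower bound is trivial. ∎

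## 3. The stability radius

For $v\in V$, let $\mathcal D(v)$ be the set of nonnegative matrices $D$ such that
$$\forall e\in H(v)\ \ \exists (i,j)\in e\quad (d_{iv_i}+d_{ij}\ge g_{ij}).\tag{1}$$
This set is nonempty and closed, and increasing the entries of $D$ preserves (1). Put $r(v)=\min\{\|D\|:D\in\mathcal D(v)\}$.

For $\delta\in\mathbf R^n_+$ and $R\subseteq G(v)$, let $D(\delta,R)$ have the entry $\delta_i$ at $(i,v_i)$, the entry $(g_{ij}-\delta_i)^+$ at $(i,j)\in R$, and zeros elsewhere. Here $x^+=\max\{x,0\}$.

**Theorem 1.** *For any monotone norm and any $n\ge1$,*
$$\rho=\min_{v\in V^0}r(v),\qquad r(v)=\min\{\|D(\delta,R)\|:\ \delta\in\mathbf R^n_+,\ R\text{ is a cover of }H(v)\}.\tag{2}$$

Formula (2) says that the cheapest way to create a new optimum is to lower the entries of one selection and to raise the entries of one cover to the same levels.

*Proof. Lower bound.* Let $B=A+A'$ and $t\in P^n(B)\setminus P^n(A)$. Choose $v\in V(t)\subseteq V^0$ with $B[v]=f(t,B)$, and put $D=[\,|a'_{ij}|\,]$. Suppose that (1) fails for an edge $E(v,w)$. Then, whenever $w_i\ne v_i$,
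$$b_{iw_i}\le a_{iw_i}+d_{iw_i}<a_{iv_i}-d_{iv_i}\le b_{iv_i}.$$
So $B[w]$ dominates $f(t,B)$, contrary to Property 1. Hence $\|A'\|=\|D\|\ge r(v)$.

*Upper bound.* Let $t\notin P^n(A)$, $v\in V(t)$, $D\in\mathcal D(v)$ and $\eta>0$. Define
$$b_{ij}=\begin{cases}a_{ij}-d_{ij}-\eta,&j=v_i,\\ a_{ij}+d_{ij},&j\ne v_i.\end{cases}$$
We claim that each $w\in V\setminus\{v\}$ has an index $i$ with $b_{iw_i}>b_{iv_i}$. If $E(v,w)$ is an edge, such an index is supplied by (1). If it is not, then $w_i\ne v_i$ and $a_{iw_i}\ge a_{iv_i}$ for some $i$, and this index serves.

Since $f(t,B)\le B[v]$, the inequality $B[w]\le f(t,B)$ forces $w=v$ and $B[w]=f(t,B)$. Thus $t\in P^n(B)$ by Property 1. Letting $\eta\to0$ gives $\rho\le\|D\|$.

*The second equality.* If $R$ is a cover, then $D(\delta,R)\in\mathcal D(v)$. Conversely, let $D\in\mathcal D(v)$ and $\delta_i=d_{iv_i}$. The positions of $G(v)$ at which the inequality in (1) holds form a cover $R$, and $D(\delta,R)\le D$. Monotonicity of the norm completes the proof. ∎

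**Theorem 2.** *The following statements are equivalent:*

(i) *the problem $Z^n(A)$ is $S_1$-stable;*

(ii) *$H(v)\ne\emptyset$ for every $v\in V^0$;*

(iii) *$H(v)\ne\emptyset$ for every $v\in V$ such that $A[v]$ is dominated by some $A[w]$, $w\in V$.*

Statement (iii) involves $T$ only through $V$. Stability therefore depends on $T$ only through those sets of at most $n$ elements that lie in a trajectory.

*Proof.* (i)⇔(ii). We have $r(v)=0$ exactly when $0\in\mathcal D(v)$, that is, when $H(v)=\emptyset$. Now apply Theorem 1.

(ii)⇔(iii). If $H(v)=\emptyset$, Properties 1 and 2 show that $v\in V^0$ exactly when some $A[w]$ dominates $A[v]$. ∎

We next estimate (2) by quantities that involve no search over all covers. Put
$$\varphi=\min_{v\in V^0}\min\Big\{\|D\|:\ D\ge0,\ \sum_{(i,j)\in e}\frac{d_{iv_i}+d_{ij}}{g_{ij}}\ge1\ \text{ for all }e\in H(v)\Big\}.$$
The inner problem is convex. For a weighted $l_p$ norm with $p<\infty$, put
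$$\psi(v,\delta)^p=\sum_{i=1}^n(c_{iv_i}\delta_i)^p+\min_x\sum_{(i,j)\in G(v)}\big(c_{ij}(g_{ij}-\delta_i)^+\big)^p x_{ij},\qquad \psi=\min_{v\in V^0,\ \delta\ge0}\psi(v,\delta),$$
where $x$ ranges over the fractional covers of $H(v)$. Finally, call $D\in\mathcal D(v)$ *$K$-sparse* if each row $i$ has at most $K$ nonzero entries besides $d_{iv_i}$. Let $\sigma_K$ be the least norm of such a matrix over all $v\in V^0$.

**Theorem 3.** *Let $n\ge2$ and $1\le p<\infty$.*

(a) *For any monotone norm, $\varphi\le\rho\le n\varphi$.*

(b) *For a weighted $l_p$ norm, $\psi\le\rho\le(n/2)^{1/p}\psi$. In particular, $\rho=\psi$ for two criteria.*

(c) *For the ordinary $l_p$ norm and any integer $K\ge0$, we have $\rho\le\sigma_K\le(1+(K+1)^{-1/p})\rho$. If $p=1$, then $\rho=\sigma_0$.*

The constants in (a) and (b) cannot be decreased; see Examples 2 and 3.

*Proof.* (a) Every $D\in\mathcal D(v)$ satisfies the constraints defining $\varphi$. Conversely, if $D$ satisfies them, then each sum has a term of size at least $1/n$, so $nD\in\mathcal D(v)$.

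(b) Restricting $x$ to the indicator functions of covers turns $\psi(v,\delta)^p$ into $\min_R\|D(\delta,R)\|^p$. Property 3, with the rows as classes, gives
$$\psi(v,\delta)\le\min_R\|D(\delta,R)\|\le(n/2)^{1/p}\psi(v,\delta).\tag{3}$$
It remains to use (2).

(c) The first inequality follows from Theorem 1. Let $D\in\mathcal D(v)$. Let $\lambda_i$ be the $(K+1)$-th largest of the entries $d_{ij}$, $j\ne v_i$, or zero if there are at most $K$ of them. Put
$$d'_{iv_i}=d_{iv_i}+\lambda_i,\qquad d'_{ij}=(d_{ij}-\lambda_i)^+\quad(j\ne v_i).$$
No sum in (1) decreases, so $D'\in\mathcal D(v)$, and $D'$ is $K$-sparse. Since $(K+1)\sum_i\lambda_i^p\le\|D\|^p$, we obtain
$$\|D'\|\le\|D\|+\Big(\sum_i\lambda_i^p\Big)^{1/p}\le\big(1+(K+1)^{-1/p}\big)\|D\|.\tag{4}$$
If $K=0$, no row sum increases, so $\|D'\|\le\|D\|$ for $p=1$. ∎

## 4. Calculation of the radius

From now on, the input data of algorithms are rational, and $p$ is a fixed rational number or $\infty$. To approximate $\rho$ within a factor $\gamma$ means to output a value in $[\rho,\gamma\rho]$.

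We call the family $T$ *accessible* if the following test takes polynomial time: given $X,Y\subseteq N_m$, decide whether some trajectory contains $X$ and avoids $Y$. Every family over which linear functions can be minimized in polynomial time is accessible. For disjoint $X$ and $Y$, it suffices to use the costs $-1$ on $X$, $1$ on $Y$ and $0$ elsewhere. Explicit lists, spanning trees, assignments and paths in acyclic digraphs are examples.

**Theorem 4.** *Let $n\ge2$ be fixed and let $T$ be accessible. Then $S_1$-stability is decidable in polynomial time, and $\rho$ can be*

(a) *approximated within $n$ in polynomial time, for polyhedral norms;*

(b) *approximated within $(1+\varepsilon)(n/2)^{1/p}$ in time polynomial in the input length and $1/\varepsilon$, for weighted $l_p$ norms with $p<\infty$;*

(c) *approximated within $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$, for ordinary $l_p$ norms with $p<\infty$;*

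(d) *found exactly in polynomial time for weighted $l_\infty$ norms, for the ordinary $l_1$ norm and, if $n=2$, for weighted $l_1$ norms.*

The running times do not depend on the number of trajectories, which may be exponential in $m$.

*Proof.* The set $V$ is found by $m^n$ tests with $|X|\le n$ and $Y=\emptyset$. It determines all the hypergraphs $H(v)$, so Theorem 2(iii) decides stability.

By Property 1, a trajectory is inefficient exactly when, for some $w\in V$ and $k\in N_n$, it avoids the set
$$\{j:\ a_{kj}\le a_{kw_k}\ \text{ or }\ a_{ij}<a_{iw_i}\text{ for some }i\}.$$
Hence $nm^{2n}$ further tests give $V^0$. It remains to treat $r(v)$ for one $v\in V^0$, and we may assume $H(v)\ne\emptyset$.

(a) For a polyhedral norm, the inner problem in $\varphi$ is a linear program of polynomial size. Output $n\varphi$.

(d) In a weighted $l_\infty$ norm, the largest nonnegative matrix of norm $s$ is $[s/c_{ij}]$. Substituting it in (1) shows that $r(v)$ equals
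$$s(v)=\max_{e\in H(v)}\ \min_{(i,j)\in e}\ \frac{g_{ij}}{1/c_{iv_i}+1/c_{ij}}.\tag{5}$$
For $p=1$, put $\Gamma_i=\{0\}\cup\{g_{ij}:(i,j)\in G(v)\}$ and $\Gamma=\Gamma_1\times\dots\times\Gamma_n$, so that $|\Gamma|\le m^n$. In the ordinary norm, Theorem 3(c) lets us consider only the matrices $D(\delta,\emptyset)$. Rounding each $\delta_i$ down to $\Gamma_i$ preserves (1) for them, so it suffices to search $\Gamma$.

In a weighted $l_1$ norm, $\|D(\delta,R)\|$ is a sum of piecewise linear functions of the separate $\delta_i$. Each has its breakpoints in $\Gamma_i$ and increases after the last one. So the minimum over $\delta$ is attained in $\Gamma$. For $n=2$, (3) gives $r(v)=\min_{\delta\in\Gamma}\psi(v,\delta)$, which is found by linear programming.

(b) Let $0<\varepsilon<1$ and let $s=s(v)>0$ be given by (5). Comparison of the weighted $l_p$ and $l_\infty$ norms gives $s\le r(v)\le nms$. Consider the grid $\Delta$ of vectors $\delta$ with
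$$c_{iv_i}\delta_i\in\{k\varepsilon s/n:\ k=0,1,\dots,\lceil2n^2m/\varepsilon\rceil\},\qquad i\in N_n.$$
If $D\in\mathcal D(v)$ and $\|D\|\le2r(v)$, the entries $d_{iv_i}$ can be rounded up to this grid. The matrix stays in $\mathcal D(v)$, and its norm grows by at most $\varepsilon s\le\varepsilon r(v)$. Together with (2) and (3), this yields
$$(2/n)^{1/p}r(v)\le\min_{\delta\in\Delta}\psi(v,\delta)\le(1+\varepsilon)r(v).$$
Each value $\psi(v,\delta)$ requires one linear program.

(c) Put $K=\lceil\varepsilon^{-p}\rceil$. Apply (4) to an optimal matrix and round as in (b). This gives a $K$-sparse $D\in\mathcal D(v)$ with $\delta=(d_{iv_i})\in\Delta$ and $\|D\|\le(1+2\varepsilon)r(v)$.

Let $R$ consist of the positions of $G(v)$ with $d_{ij}>0$ at which the inequality in (1) holds. Then $D(\delta,R)\le D$ and $D(\delta,R)\in\mathcal D(v)$. It therefore suffices to enumerate all $\delta\in\Delta$ and all $R\subseteq G(v)$ with at most $K$ positions per row, and to keep the matrix $D(\delta,R)$ of least norm that satisfies (1).

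In (b) and (c), irrational powers are evaluated with relative error $\varepsilon$. This changes the factors by $1+O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. ∎

## 5. Limits of efficient calculation

We use two known results.

**Fact 1** (Guruswami and Lee, 2018). *For fixed $Q,n\ge2$, it is NP-hard to distinguish the following two cases for a $Qn$-uniform hypergraph. In the first, some colouring of the vertices with $n$ colours uses each colour at least $Q-1$ times on every edge. In the second, every colouring with $n$ colours has a monochromatic edge.*

**Fact 2.** *Consider the least weight of a cover of a vertex-weighted $n$-uniform $n$-partite hypergraph whose partition is given. For $n\ge3$, under the Unique Games Conjecture of Khot (2002), it is NP-hard to approximate within any constant factor below $n/2$ (Guruswami and Saket, 2010). For $n\ge4$, it is unconditionally NP-hard to approximate within any constant factor below $n/2-1+1/(2n)$ (Sachdeva and Saket, 2011).*

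A proof of the Unique Games Conjecture has been announced in a preprint (OpenAI, 2026). We keep the conjecture as an explicit hypothesis where it is used.

**Theorem 5.** *Let $n$ be fixed and let $T$ be given as a list.*

(a) *For $n\ge2$ and polyhedral norms, it is NP-hard to approximate $\rho$ within any constant factor below $n$.*

(b) *For $n\ge3$ and weighted $l_p$ norms with $1\le p<\infty$, under the Unique Games Conjecture, it is NP-hard to approximate $\rho$ within any constant factor below $(n/2)^{1/p}$. For $n\ge4$, the same holds unconditionally below $(n/2-1+1/(2n))^{1/p}$.*

(c) *For $n\ge3$ and the ordinary $l_p$ norm with $1<p<\infty$, there is no fully polynomial approximation scheme for $\rho$ unless P = NP.*

*Proof.* In each construction there is a column $o$ with all entries 1, and $\{o\}$ is the only inefficient trajectory. Thus $V^0$ consists of $v=(o,\dots,o)$, and $\rho=r(v)$.

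(a) Take a hypergraph from Fact 1 with vertex set $U$ and no isolated vertices, and put $q=Qn$. The columns are $U\cup\{o\}$, the trajectories are all singletons, and $a_{iu}=0$ for $u\in U$. Use the polyhedral norm
$$\|D\|=\max_{i\in N_n}\max\Big\{q^2|d_{io}|,\ \max_e\sum_{u\in e}|d_{iu}|\Big\},$$
where $e$ ranges over the edges of the given hypergraph. The edges of $H(v)$ are the sets $N_n\times\{u\}$, $u\in U$, and all their gaps equal 1.

In the first case of Fact 1, take $\delta=0$ and $R=\{(i,u):u\text{ has colour }i\}$. This gives
$$\rho\le q-(n-1)(Q-1)=Q+n-1.$$
In the second case, let $R$ be any cover of $H(v)$, and colour each $u$ by some $i$ with $(i,u)\in R$. Some edge is monochromatic, say of colour $i$. Hence, for every $\delta$,
$$\|D(\delta,R)\|\ge\max\{q^2\delta_i,\ q(1-\delta_i)\}\ge q-1.$$
The ratio $(Qn-1)/(Q+n-1)$ tends to $n$ as $Q\to\infty$.

(b) Take a hypergraph from Fact 2 with at least one edge, classes $U_1,\dots,U_n$ and weights $\omega_u$. We may assume $\omega_u>0$, since vertices of weight zero can be removed together with their edges. The columns are the vertices and $o$. The trajectories are the edges and $\{o\}$. Put $a_{iu}=0$ for $u\in U_i$, and $a_{iu}=2$ for the other vertices. Every edge has criterion vector 0, and $H(v)$ is a copy of the given hypergraph with all gaps equal to 1.

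Fix $0<\varepsilon<1$. For $u\in U_i$, choose a rational $c_{iu}$ with $\omega_u\le c_{iu}^p\le(1+\varepsilon)\omega_u$. Let $S$ be the sum of these numbers $c_{iu}$. Put $c_{io}=S/\varepsilon$, and let all remaining weights be 1. Let $\tau$ be the least weight of a cover for the vertex weights $c_{iu}^p$, so that $\tau^{1/p}\le S$.

Taking $\delta=0$ in (2) gives $\rho\le\tau^{1/p}$. If some $\delta_i>\varepsilon$, then $\|D(\delta,R)\|>S$. Otherwise $\|D(\delta,R)\|\ge(1-\varepsilon)\tau^{1/p}$ for every cover $R$. Therefore
$$(1-\varepsilon)\tau^{1/p}\le\rho\le\tau^{1/p}.\tag{6}$$
Since $\varepsilon$ is arbitrary, Fact 2 proves (b).

(c) Finding the least cardinality $\tau$ of a cover of an $n$-uniform $n$-partite hypergraph is NP-hard for $n\ge3$. To see this, subdivide each edge of a graph twice. The graph becomes 3-partite, and its cover number grows by the original number of edges. Then complete each edge by private vertices from the missing classes.

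Take such a hypergraph with classes $U_1,\dots,U_n$, with $N$ vertices and at least one edge. Put $\alpha=1/(p-1)$ and $L=\lceil2\alpha pN^2\rceil$, and let $0<\eta<1/2$. The columns are the vertices, $o$, and disjoint new sets $Y_1,\dots,Y_n$ of size $L$. The trajectories are the edges, $\{o\}$, and all pairs $\{o,y\}$ with $y\in\bigcup_iY_i$. Row $i$ equals 1 at $o$, 0 on $Y_i$, $\eta$ on $U_i$, and 2 elsewhere.

Edges have criterion vector $(\eta,\dots,\eta)$. A pair with $y\in Y_i$ has 0 in component $i$ and 1 elsewhere. All these trajectories are efficient. The hypergraph $H(v)$ consists of the given hypergraph, with gaps $1-\eta$, and the one-element edges $\{(i,y)\}$, $y\in Y_i$, with gaps 1.

Let $r_0$ be the value of $r(v)$ when all gaps are replaced by 1. By (1), $r(v)$ is nondecreasing and positively homogeneous in the gaps, so $(1-\eta)r_0\le\rho\le r_0$. By (2),
$$r_0^p=\min_R\sum_{i=1}^nh(L+|R\cap U_i|),\qquad h(k)=\min_{0\le\delta\le1}\big(\delta^p+k(1-\delta)^p\big)=(1+k^{-\alpha})^{-1/\alpha},$$
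where $R$ ranges over the covers of the given hypergraph. We have $h'(k)=(1+k^\alpha)^{-p}$. Thus, for $0\le k\le N$,
$$1\ge\frac{h'(L+k)}{h'(L)}\ge\Big(1+\frac NL\Big)^{-\alpha p}\ge1-\frac{\alpha pN}{L}\ge1-\frac1{2N}.$$
As $|R|\le N$, it follows that
$$\tau-\frac12\le\frac{r_0^p-nh(L)}{h'(L)}\le\tau.\tag{7}$$

Since $r_0^p\le n$, an approximation of $\rho$ within $1+\eta$ determines $r_0^p$ with additive error at most $C\eta$, where $C$ depends only on $n$ and $p$. The number $1/h'(L)$ is bounded by a polynomial in $N$. So we can have $C\eta<h'(L)/8$ with $1/\eta$ polynomially bounded. By (7), a fully polynomial scheme would then find $\tau$ in polynomial time. ∎

For fixed $n\ge2$ and accessible $T$, Theorems 4 and 5 give the following scheme.

| Norm | Attainable in polynomial time | Unattainable unless P = NP |
|---|---|---|
| polyhedral | factor $n$ | any constant below $n$ |
| weighted $l_p$, $p<\infty$ | factor $(n/2)^{1/p}+\varepsilon$ | any constant below $(n/2)^{1/p}$ (for $n\ge3$, under the Unique Games Conjecture) |
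| ordinary $l_p$, $1<p<\infty$ | factor $1+\varepsilon$ | a fully polynomial scheme (for $n\ge3$) |
| ordinary $l_1$, weighted $l_\infty$ | exact value | — |

We now let $n$ vary. A *transversal* of a partition of $N_m$ contains exactly one element of each block. The transversals are the spanning trees of a path with parallel edges, so they form an accessible family. A *tie* is a pair of equal entries in the same row. Problems without ties are stable (Emelichev et al., 2012, Corollary 11).

**Theorem 6.** *Let $n$ be part of the input, and let $T$ be the family of transversals of a given partition. Deciding whether $Z^n(A)$ is $S_1$-stable is $\Pi_2^p$-complete, even if $A$ has exactly one tie.*

Efficiency of a given trajectory can be tested in coNP. Verifying stability is thus strictly harder, unless the polynomial hierarchy collapses.

*Proof. Membership.* A vector belongs to $V$ exactly when no two different elements among its components share a block. Theorem 2(iii) then has the form $\forall v,w\ \exists w'$, followed by a condition that can be checked in polynomial time.

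*Hardness.* It is $\Pi_2^p$-complete to decide whether $\forall x\,\exists y\ \Phi(x,y)$ holds for a formula $\Phi$ in conjunctive normal form (Wrathall, 1976). We may assume that $\Phi$ has a clause. Take the blocks
$$\{o\},\qquad\{z,z'\},\qquad\{s_0,s_1,s_2\},\qquad\{x_k,\bar x_k\},\qquad\{y_l,\bar y_l,y_l^\circ\},$$
with one block for each variable $x_k$ or $y_l$.

Each row is described by a list of columns in increasing order of their entries. The list is followed by $o$, and then by all unlisted columns with distinct entries. Unlisted columns never matter, because every trajectory contains $o$. The rows are of five types:

1. the first row: $z$ and $s_2$, with equal entries (the only tie);
2. one row: $s_1$;
3. for each literal of each variable: that literal;
4. for each $y_l$: $s_1,\ y_l^\circ,\ s_0$;
5. for each clause: $z'$, the literals of the clause, $s_0$.

Call $(t,\kappa)$ *critical* if $t$ is inefficient, $\kappa\in t\cap\{z,s_2\}$, and no trajectory containing $\kappa$ dominates $t$. We first show that the problem is unstable exactly when a critical pair exists.

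Suppose it is unstable. By Theorem 2 and Property 2, there are an inefficient $t$ and $v\in V(t)$ with $H(v)=\emptyset$ and $A[v]=f(t,A)$. Let $t'$ dominate $t$. Choose $w\in V(t')$ with $A[w]=f(t',A)$, taking $w_i=v_i$ whenever possible. The set $E(v,w)$ is nonempty but is not an edge, so it uses the tie. Hence $\{v_1,w_1\}=\{z,s_2\}$, and $v_1\notin t'$ by the choice of $w$. Thus $(t,v_1)$ is critical.

Conversely, let $(t,\kappa)$ be critical. Choose $v\in V(t)$ with $A[v]=f(t,A)$ and $v_1=\kappa$. An edge $E(v,w)$ would have $w_1=\kappa$, since $a_{1\kappa}$ is minimal in its row. A trajectory $t'$ with $w\in V(t')$ would then contain $\kappa$ and dominate $t$. So $H(v)=\emptyset$, and the problem is unstable.

Now let $(t,\kappa)$ be critical and let $t'$ dominate $t$. By the first row, $t'$ contains the other element of $\{z,s_2\}$.

Case 1: $\kappa=s_2$. Then $z\in t'$, so $z'\notin t'$. The rows of type 5 give $z'\notin t$. Replacing $z$ by $z'$ in $t$ produces a dominating trajectory that contains $s_2$, a contradiction.

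Case 2: $\kappa=z$. Then $s_2\in t'$, and the row of type 2 gives $s_1\notin t$. If $s_2\in t$, replacing it by $s_1$ produces a dominating trajectory that contains $z$. Hence $s_0\in t$. If $t$ contained $y_l$ or $\bar y_l$, so would $t'$, by the rows of type 3. Then $t'$ would be worse than $t$ in the row of type 4 for $y_l$. Consequently $t$ has the form
$$t_\xi=\{o,z,s_0\}\cup\xi\cup\{y_l^\circ:\text{all }l\},$$
where $\xi$ is the set of true literals of an assignment to $x$.

Every $t_\xi$ is inefficient, since replacing $z,s_0$ by $z',s_2$ improves the rows of type 5 and changes no other value. It remains to show that a trajectory containing $z$ dominates $t_\xi$ exactly when $\xi$ extends to an assignment satisfying $\Phi$.

If $\xi\cup\zeta$ satisfies $\Phi$, then $\{o,z,s_1\}\cup\xi\cup\zeta$ is no worse than $t_\xi$ in any row, and is better in the row of type 2.

Conversely, let $t''\ni z$ dominate $t_\xi$. The rows of type 3 give $\xi\subseteq t''$. If $s_1\notin t''$, the rows of type 4 force all $y_l^\circ$ into $t''$. Then $t''$ is $t_\xi$, possibly with $s_2$ in place of $s_0$, and does not dominate $t_\xi$. Hence $s_1\in t''$. Now $t''$ contains neither $z'$ nor $s_0$, so by the rows of type 5 it contains a literal of every clause. Thus $\xi$ extends to a satisfying assignment.

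The problem is therefore stable if and only if $\forall x\,\exists y\ \Phi(x,y)$. ∎

## 6. Corollaries

We first recover the criterion of Emelichev et al. (2012, Theorem 1). A trajectory is *weakly efficient* if no trajectory is strictly better in all criteria.

**Corollary 1.** *The problem is $S_1$-stable if and only if the following holds. For every weakly efficient $t$ and every $v\in V(t)$ with $A[v]=f(t,A)$, there is $t^*\in P^n(A)$ such that $f(t^*,A)\le f(t,A)$, and $v_i\in t^*$ whenever $f_i(t^*,A)=f_i(t,A)$.*

*Proof. Necessity.* Among the $w\in V$ with $E(v,w)\subseteq G(v)$, including $w=v$, choose one that minimizes the sum of the components of $A[w]$. Then $H(w)=\emptyset$, so $w\notin V^0$ by Theorem 2. Any $t^*$ with $w\in V(t^*)$ is efficient and has $f(t^*,A)=A[w]$, as required.

*Sufficiency.* Suppose that $t$ is inefficient, $v\in V(t)$ and $H(v)=\emptyset$. Then $A[v]=f(t,A)$. Moreover, $t$ is weakly efficient, since a trajectory better in all criteria would give an edge. Take $t^*$ from the condition. Choose $w\in V(t^*)$ with $A[w]=f(t^*,A)$ and with $w_i=v_i$ wherever the criteria agree. Then $E(v,w)$ is an edge, a contradiction. ∎

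Formula (5) with unit weights gives the following.

**Corollary 2.** *In the Chebyshev norm, with the maximum over the empty set equal to 0,*
$$\rho=\frac12\min_{v\in V^0}\ \max_{e\in H(v)}\ \min_{(i,j)\in e}(a_{iv_i}-a_{ij}).$$

**Corollary 3.** *For fixed $n$, $S_1$-stability of the minimin travelling salesman problem on a complete graph is decidable in polynomial time.*

Indeed, Theorem 2(iii) needs only the set $V$. A set of edges lies in a tour exactly when it is a tour or a union of vertex-disjoint paths.

**Corollary 4.** *The problem $Z^n(A)$ is $S_1$-stable for every $A$ if and only if every set of at most $n$ elements of $\bigcup_{t\in T}t$ lies in a trajectory.*

*Proof.* Under this condition, $H(v)=\emptyset$ forces each $v_i$ to minimize row $i$ over $\bigcup_{t\in T}t$. Then $A[v]$ is undominated, and Theorem 2(iii) holds.

Otherwise, let $\{j_1,\dots,j_k\}$, $2\le k\le n$, be a minimal subset of $\bigcup_{t\in T}t$ lying in no trajectory. Let $a_{kj}=1$ for $j\ne j_k$, and let all other entries be zero. The selection $v=(j_1,\dots,j_{k-1},j_1,\dots,j_1)$ has $A[v]$ dominated by $A[(j_k,\dots,j_k)]$. The only vertex of $H(v)$ is $(k,j_k)$, and it does not form an edge. So the problem is unstable. ∎

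## 7. Examples

**Example 1.** Let $T=\{\{1,3\},\{2,3\},\{1,2\}\}$ and
$$A=\begin{pmatrix}1&2&1\\2&3&3\\1&4&3\end{pmatrix}.$$
This problem is shown to be $S_1$-stable in Example 1 of Emelichev et al. (2012). Its only inefficient trajectory is $\{2,3\}$. All gaps are integers, so every matrix in $\mathcal D(v)$, $v\in V^0$, has two entries with sum at least 1.

For $v=(3,2,3)$, the edges are $\{(2,1)\}$ and $\{(2,1),(3,1)\}$, and $g_{21}=1$. The choice $d_{21}=d_{22}=1/2$ satisfies (1). Hence $\rho=2^{1/p-1}$ in the ordinary $l_p$ norm, $1\le p\le\infty$.

**Example 2.** Let $T=\{\{1\},\{2\}\}$, let every row of $A$ be $(0,1)$, and use the Chebyshev norm. For $v=(2,\dots,2)$, the hypergraph $H(v)$ has one edge, with $n$ vertices. Then $\rho=1/2$ and $\varphi=1/(2n)$, so the constant in Theorem 3(a) is attained.

**Example 3.** The following hypergraph is a weighted variant of the construction of Aharoni et al. (1996). Let $K\ge2$ be even. Each of the $n$ classes is a copy of $\{0,1,\dots,K\}$, and the edges are the tuples $(k_1,\dots,k_n)$ with $\sum_ik_i\ge nK/2$. The vertices 0 have weight $nK$, and all others have weight 1. The function $x_k=2k/(nK)$ is a fractional cover of weight $K+1$.

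Every cover has weight greater than $nK/2$. This is clear if it contains a vertex 0. Otherwise, let $k_i$ be the largest vertex of class $i$ outside the cover. Then $\sum_ik_i<nK/2$, and the weight is at least $\sum_i(K-k_i)>nK/2$.

Apply the construction of Theorem 5(b) with $c_{iu}^p=\omega_u$. Then $\psi\le\psi(v,0)\le(K+1)^{1/p}$, and (6) gives
$$\frac\rho\psi\ge(1-\varepsilon)\Big(\frac{nK}{2(K+1)}\Big)^{1/p}.$$
So the constant in Theorem 3(b) cannot be decreased.

## 8. Conclusions

The criterion of $S_1$-stability for the Pareto minimin problem is the positivity case of an exact formula, valid in every monotone norm. For a fixed number of criteria and an accessible family of trajectories, the criterion can be checked in polynomial time. The accuracy with which the radius can then be computed depends on the norm. The thresholds are $n$ for polyhedral norms, $(n/2)^{1/p}$ for weighted $l_p$ norms (under the Unique Games Conjecture), and 1 for ordinary $l_p$ norms. With an unbounded number of criteria, a single tie makes the criterion $\Pi_2^p$-complete on transversals of a partition.

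We have not treated the other four stability types or the lexicographic problem. The threshold for weighted norms with different Hölder exponents within and across the rows also remains to be determined.
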